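\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\B}{\boldsymbol{\beta}}
\newcommand{\G}{\boldsymbol{\Gamma}}
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\par\medskip\noindent\textsc{Proof}:\ }
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Uniqueness of the projection regression median:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

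\begin{abstract}
Projection regression depth (PRD) extends the univariate median to linear regression. A theorem of Zuo states that the resulting regression median exists and is unique under four standing assumptions and a strict monotonicity condition.

How much argument does this theorem need? We prove it, exactly as stated, in two lines. The proof shows that the theorem is vacuous: its monotonicity condition contradicts its equivariance assumption.

The natural repairs of that condition make the theorem false in every dimension $p\ge3$. We therefore also give a short proof of a replacement whose hypotheses can be met. It covers simple regression and, under differentiability in the projection direction, all dimensions.

\bigskip
\noindent\textbf{Key words and phrases:} projection regression depth, regression median, uniqueness, equivariance, Chebyshev approximation.

\medskip
\noindent\textbf{Running title:} Uniqueness of the projection regression median.
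\end{abstract}

\section{Introduction}

The median of a univariate distribution is its most central point. Depth functions measure centrality in other parameter spaces, and their maximizers play the role of medians there. We consider the linear model
\begin{equation}\label{model}
y=\x^\top\B+e,\qquad \x=(1,x_1,\dots,x_{p-1})^\top,\qquad \B\in\R^p,\quad p\ge2.
\end{equation}
Two well-known depths for this model are the regression depth of Rousseeuw and Hubert (1999)[5] and the projection regression depth (PRD) of Zuo (2021)[8]. The second builds on the P-estimates of Maronna and Yohai (1993)[4].

Zuo (2019) (Z19)[7] studied whether such maximizers are unique. The main theorem of Z19, Proposition 4.3 there, gives a positive answer for PRD. Its proof is the only one we know of. It takes equivariance, existence and monotonicity along rays from [8], moves the midpoint of two medians to the origin, selects extremal directions, and distinguishes two cases.

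Is all this needed? It is not. One substitution shows that two of the hypotheses are incompatible, and this proves the theorem as stated (Proposition 4.2). It also shows that the theorem applies to no distribution.

One would prefer a proof that survives a correction of the faulty hypothesis. For the natural corrections no such proof exists, because the conclusion then fails (Proposition 4.1). What can be saved follows from one observation: the standing assumptions make the directional fit \emph{affine} in $\B$. Finding the median is then a linear Chebyshev approximation problem, and classical ideas from that subject give a short uniqueness proof (Proposition 4.3). We use no result of [7] or [8].

Section 2 gives the definitions and the affine representation. Section 3 computes two examples. Section 4 contains the three propositions, and Section 5 discusses their scope. The proof of the theorem of Z19 needs only the definitions in Section 2.1.

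\section{The maximum projection regression depth functional}

\subsection{Median induced from PRD}

Let $T$ be a real-valued location functional, and write $T(Z)$ for its value at the law of $Z$. Let $\Sp$ be the unit sphere and $\e_1,\dots,\e_p$ the standard basis of $\R^p$. Put
\[
g(\B,\bv)=T\Big(\frac{y-\x^\top\B}{\x^\top\bv}\Big),\qquad
U(\B)=\sup_{\bv\in\Sp}|g(\B,\bv)|.
\]
The depth of $\B$ is $\mathrm{PRD}(\B)=(1+U(\B)/S(F_y))^{-1}$, where the scale $S(F_y)>0$ does not depend on $\B$. Thus the \emph{PRD medians} are the minimizers of $U$. The standing assumptions of Z19 are the following.

\head{(A0)} $P(\x^\top\bv=0)=0$ for every $\bv\in\Sp$.
\head{(A1)} $T(sZ+c)=sT(Z)+c$ for all $s,c\in\R$.
\head{(A2)} $U(\zero)<\infty$.
\head{(A3)} $g(\B,\bv)$ is continuous in $\B$ and in $\bv$, and quasi-convex in $\B$ for each $\bv$.

\medskip
Z19 expresses (A1) as regression, scale and affine equivariance of the univariate regression functional $T(y/x)$, which is the same condition. Its remaining hypothesis is \emph{strict monotonicity at $\zero$} (Section 4.2 there):

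\head{(SM)} If $\x^\top\B>0$ on the whole sample space, then $g(\zero,\bv)>g(\B,\bv)$ for every $\bv\in\Sp$.

\subsection{An affine representation}

\head{Lemma 2.1} \emph{Under (A0)--(A3), there are continuous odd functions $a:\Sp\to\R$ and $\bb:\Sp\to\R^p$ such that}
\begin{equation}\label{affine}
g(\B,\bv)=a(\bv)-\bb(\bv)^\top\B,\qquad \bb(\bv)^\top\bv=1.
\end{equation}
\emph{Moreover $U(\B)=\max_{\bv}g(\B,\bv)$, and the PRD medians form a nonempty convex set.}

\pf By (A1),
\begin{equation}\label{equiv}
g(\B,-\bv)=-g(\B,\bv),\qquad g(\B+t\bv,\bv)=g(\B,\bv)-t.
\end{equation}
Fix $\bv$ and let $f=g(\cdot,\bv)$. Both $f$ and $-f=g(\cdot,-\bv)$ are quasi-convex, so the set $\{f=0\}$ is convex. By (\ref{equiv}) it contains $\B_i+f(\B_i)\bv$ for any $\B_1,\B_2$. Evaluating $f$ at a convex combination of these two points gives
\[
f(\lambda\B_1+(1-\lambda)\B_2)-\lambda f(\B_1)-(1-\lambda)f(\B_2)=0.
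\]
So $f$ is affine, and (\ref{equiv}) gives $\bb(\bv)^\top\bv=1$. The coefficients $a(\bv)=g(\zero,\bv)$ and $b_i(\bv)=g(\zero,\bv)-g(\e_i,\bv)$ are continuous and odd.

It follows that $U(\B)=\max_{\bv}g(\B,\bv)$ is finite and convex, hence continuous. Taking $\bv=-\B/\|\B\|$ gives $U(\B)\ge\|\B\|-U(\zero)$. So $U$ attains its minimum, on a convex set. \pend

\subsection{Corrected monotonicity conditions}

Condition (SM) orders the numerators $y-\x^\top\B$, whereas $T$ is applied to ratios whose denominators may be negative. The direct correction is to order the ratios:

\head{(SM$'$)} $g(\B_0,\bv)>g(\B_1,\bv)$ whenever $\dfrac{y-\x^\top\B_0}{\x^\top\bv}>\dfrac{y-\x^\top\B_1}{\x^\top\bv}$ almost surely.

\medskip
A stronger correction lets a majority of the probability mass decide the order. The ratios at $\zero$ and at $\bu$ differ by $\x^\top\bu/\x^\top\bv$, so the condition reads:

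\head{(M)} For $\bu,\bv\in\Sp$, $g(\zero,\bv)>g(\bu,\bv)$ if and only if $P(\x^\top\bu/\x^\top\bv>0)>1/2$.

\medskip
Under (A0)--(A3), condition (M) implies (SM$'$). To see this, take $\bu$ along $\B_1-\B_0$ and use (\ref{affine}).

\section{Examples of projection regression depths and medians}

\head{Example 3.1 (A Cauchy design).} Let $\z\sim N(\zero,I_p)$ and $\x=\z/z_1$, so that (A0) holds. For $\bc\in\R^p$ and $\bv\in\Sp$,
\begin{equation}\label{cauchy}
\frac{\x^\top\bc}{\x^\top\bv}=\bv^\top\bc+\frac{\z^\top(\bc-(\bv^\top\bc)\bv)}{\z^\top\bv}.
\end{equation}
The last fraction is a ratio of independent centered normal variables. Hence (\ref{cauchy}) is Cauchy with center $\bv^\top\bc$, where a point mass counts as a Cauchy law of scale zero. In particular, $P(\x^\top\bu/\x^\top\bv>0)>1/2$ exactly when $\bv^\top\bu>0$.

\medskip
(a) Take $T=\Med$, the midpoint of the interval of medians. Let $y=z_0/z_1$, with $z_0\sim N(0,1)$ independent of $\z$. The same computation gives $g(\B,\bv)=-\bv^\top\B$. So (A0)--(A3) and (M) hold, and $U(\B)=\|\B\|$.

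\medskip
(b) Consider a finite mixture of distinct Cauchy laws with weights $\pi_j>0$, centers $\mu_j$ and scales $\sigma_j\ge0$. For $t>0$ its characteristic function is $\sum_j\pi_j\exp\{(i\mu_j-\sigma_j)t\}$. Distinct exponentials are linearly independent, so the mixture determines its components and weights. This identifiability is classical; see Yakowitz and Spragins (1968)[6].

Let $T_0$ be a functional satisfying (A1) on finitely supported laws. For a finite Cauchy mixture, define $T$ to be $T_0$ of the law $\sum_j\pi_j\delta_{\mu_j}$ of its centers. For all other laws let $T=\Med$. Invertible affine maps preserve both classes of laws, so $T$ satisfies (A1).

Now let $y=\x^\top\G$, where $\G$ is independent of $\z$ and takes finitely many values in $\R^p$. Applying (\ref{cauchy}) conditionally on $\G$, with $\bc=\G-\B$, gives
\begin{equation}\label{mixture}
g(\B,\bv)=T_0(\bv^\top\G)-\bv^\top\B.
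\end{equation}
So (A0)--(A3) and (M) hold whenever $T_0(\bv^\top\G)$ is continuous in $\bv$. \pend

\head{Example 3.2 (Three sample medians).} This example adapts the three-point example that Z19 uses for regression depth. Take $(T,S)=(\Med,\mathrm{MAD})$ and the non-collinear (regressor, response) pairs $(-\sqrt3,0)$, $(0,1)$, $(\sqrt3,3)$. As in Z19, observations with $\x_i^\top\bv=0$ are left out of the median.

The lines $\ell_i=\{\B:\x_i^\top\B=y_i\}$ have normals at angles $-60^\circ,0^\circ,60^\circ$. They therefore bound an equilateral triangle, say of side $L$. The $i$th ratio is the value of $t$ at which $\B+t\bv$ meets $\ell_i$.

Let $\B$ be a vertex. If $\bv$ is parallel to neither side through $\B$, two ratios vanish and $g(\B,\bv)=0$. Otherwise the remaining ratios are $0$ and $\pm L$. Thus $U(\B)=L/2$.

Let $\B$ be any other point. If it lies on some $\ell_i$, let $\bc$ be the opposite vertex; otherwise let $\bc$ be a farthest vertex. In both cases $\|\bc-\B\|\ge L/\sqrt3$, and $\B$ lies on neither line through $\bc$. In the direction of $\bc-\B$, two ratios equal $\|\bc-\B\|$, and so does the median. Thus $U(\B)>L/2$.

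The PRD medians are exactly the three vertices. Their average is not a median. \pend

\section{Uniqueness of the projection regression median}

\subsection{Non-uniqueness under the corrected conditions}

\head{Proposition 4.1} \emph{For every $p\ge3$ there are a functional $T$ and a law of $(y,\x^\top)$ that satisfy (A0)--(A3), (M) and (SM$'$), and have infinitely many PRD medians.}

\pf Let $\bu_1,\bu_2,\bu_3$ be unit vectors at mutual angles of $120^\circ$ in the span of $\e_1,\e_2$. In Example 3.1(b), let $T_0$ be the midrange and let $\G$ be uniform on the nine points
\[
4\bu_j,\qquad -2\bu_j+\e_3,\qquad -2\bu_j-\e_3\qquad (j=1,2,3).
\]
The midrange $a(\bv)$ of $\bv^\top\G$ is continuous in $\bv$, so all the listed assumptions hold. With $M=\max_j\bu_j^\top\bv$ and $m=\max_j(-\bu_j^\top\bv)$,
\begin{align*}
2a(\bv)&=\max\{4M,\,2m+|v_3|\}-\max\{4m,\,2M+|v_3|\}\\
&\le\max\{2M-|v_3|,\,2m-2M\}.
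\end{align*}
Since $\sum_j\bu_j=\zero$, we have $m\le2M$, so $2m-2M\le m\le1\le2-|v_3|$. Also $M\le1$. Hence $a(\bv)\le1-|v_3|/2$, and (\ref{mixture}) gives $U(t\e_3)\le1$ for $|t|\le1/2$.

At $\bv=\bu_j$ we have $M=1$, $m=1/2$ and $a(\bu_j)=1$. So every $\B$ satisfies
\[
U(\B)\ge\frac13\sum_{j=1}^3(1-\bu_j^\top\B)=1.
\]
All the points $t\e_3$ with $|t|\le1/2$ are therefore medians. \pend

\subsection{Uniqueness}

We first prove the main theorem of Z19.

\head{Proposition 4.2} (Z19, Proposition 4.3) \emph{In model (\ref{model}), (A0)--(A3) and (SM) imply that there is exactly one PRD median.}

\pf Since $\x^\top\e_1=1>0$, we may take $\B=\e_1$ and $\bv=-\e_1$ in (SM). With (A1) this gives
\[
T(-y)>T(1-y)=T(-y)+1,
\]
which is impossible. The hypotheses never hold together, so the implication is true. \pend

The next result has hypotheses that can be met.

\head{Proposition 4.3} \emph{Assume (A0)--(A3) and (M). There is exactly one PRD median if either (i) $p=2$, or (ii) $g(\B,\cdot)$ is differentiable on $\Sp$ for every $\B$.}

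\pf Existence is part of Lemma 2.1. By (M) and (\ref{affine}), $\bb(\bv)^\top\bu>0$ exactly when $P((\x^\top\bu)(\x^\top\bv)>0)>1/2$. This condition is symmetric in $\bu$ and $\bv$. Applying it to $\pm\bu$, and using that $\bb$ is odd, we get
\begin{equation}\label{sym}
\bb(\bv)^\top\bu=0\iff\bb(\bu)^\top\bv=0.
\end{equation}
Suppose that $\B_0\pm\varepsilon\bd$ are medians, with $\varepsilon>0$ and $\bd\in\Sp$. Then $\B_0$ is a median too. With $\alpha=\min U$, (\ref{affine}) gives
\begin{equation}\label{gap}
\varepsilon\,|\bb(\bw)^\top\bd|\le\alpha-g(\B_0,\bw)\qquad\text{for all }\bw\in\Sp.
\end{equation}
Call $\bv$ \emph{active} if $g(\B_0,\bv)=\alpha$. Active directions exist, and by (\ref{gap}) and (\ref{sym}) each one satisfies $\bb(\bd)^\top\bv=0$.

\head{Case (i).} Only two opposite unit vectors are orthogonal to $\bb(\bd)\neq\zero$. They cannot both be active, because $g$ is odd in $\bv$ and (\ref{gap}) at $\bw=\pm\bd$ gives $\alpha\ge\varepsilon>0$. So there is a single active direction $\bv$. For $\delta>0$ consider
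\[
g(\B_0+\delta\bv,\bw)=g(\B_0,\bw)-\delta\,\bb(\bw)^\top\bv.
\]
This is less than $\alpha$ wherever $\bb(\bw)^\top\bv>0$. The remaining $\bw$ form a compact set that omits $\bv$, so for small $\delta$ it is less than $\alpha$ there as well. Hence $U(\B_0+\delta\bv)<\alpha$, a contradiction.

\head{Case (ii).} Let $\bv$ be active, and let $\bw_s$ be the unit vector along $\bv+s\bd$. The right side of (\ref{gap}) is differentiable and has its minimum $0$ at $\bv$. Hence $c_s:=\bb(\bw_s)^\top\bd=o(s)$ as $s\to0$. The unit vector $\bu_s$ along $\bd-c_s\bw_s$ satisfies $\bu_s=\bd+o(s)$ and $\bb(\bw_s)^\top\bu_s=0$. Each $b_i=g(\zero,\cdot)-g(\e_i,\cdot)$ is differentiable, so (\ref{sym}) yields
\[
0=\bb(\bu_s)^\top(\bv+s\bd)=\bb(\bd)^\top(\bv+s\bd)+o(s)=s+o(s),
\]
again a contradiction. \pend

For the median functional, the default choice in Z19, (M) can be replaced by a condition on the design.

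\head{Corollary 4.1} \emph{Let $T=\Med$, assume (A0)--(A3), and suppose that $\x^\top\bu/\x^\top\bv$ has a unique median for all $\bu,\bv\in\Sp$. Then (M) holds, so the PRD median is unique in cases (i) and (ii).}

\pf Put $W=\x^\top\bu/\x^\top\bv$ and $m=\bb(\bv)^\top\bu=g(\zero,\bv)-g(\bu,\bv)$. The variables $W_n=W+y/(n\,\x^\top\bv)$ converge to $W$ almost surely. By (\ref{affine}), $\Med(W_n)=g(-n\bu,\bv)/n\to m$. The portmanteau theorem, applied to $W_n-\Med(W_n)$, gives $P(W\le m)\ge1/2$ and $P(W\ge m)\ge1/2$. So $m$ is the unique median of $W$, and it is positive exactly when $P(W>0)>1/2$. \pend

\head{Remarks 4.1}

\medskip\noindent
(I) The argument in Z19 chooses a point $\boldsymbol\gamma$ on the line through two medians and assumes that $\x^\top\boldsymbol\gamma>0$ everywhere. Assumption (A0) gives only $\x^\top\boldsymbol\gamma\ne0$ almost surely, and both signs can occur. That step is therefore unavailable once (SM) is corrected.

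\medskip\noindent
(II) Proposition 4.1 does not depend on the particular correction chosen. The design and the increments $g(\B_0,\bv)-g(\B_1,\bv)$ in its proof are those of Example 3.1(a). So it rules out every condition on the design and these increments that the median satisfies in that example. This includes (SM) restricted to directions with $\x^\top\bv>0$.

\medskip\noindent
(III) Removing the intercept does not rescue the theorem. In Proposition 4.1, replace $\x$ by $\z$ and $y$ by $\z^\top\G$. No ratio changes, and (SM) now holds because no $\B$ has $\z^\top\B>0$ everywhere. The medians still include a segment.

\medskip\noindent
(IV) The hypotheses of Proposition 4.3 hold in Example 3.1(a) for every $p$. They also allow $\min U>0$. In Example 3.1(b), let $\G$ be uniform on the vertices of a regular simplex inscribed in $\Sp$. Let $T_0$ be the mean plus the ratio of the third central moment to the variance, with $0/0=0$. Then $a$ is smooth and equals $1-1/p$ at each vertex. Averaging over the vertices gives $U\ge1-1/p$.

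\medskip\noindent
(V) Every empirical distribution violates (A0), since some $\bv$ is orthogonal to $\x_1$. So neither uniqueness proposition covers samples. Example 3.2 shows that the sample uniqueness asserted in Remark 4.1(IV) of Z19 can fail.

\section{Concluding remarks}

\head{Which ideas are borrowed}

\medskip
Passing to the midpoint of two medians and to an extremal direction is a step of Z19, and is standard in Chebyshev approximation. Existence of the median was proved in [8]. Case (i) of Proposition 4.3 follows the argument behind the uniqueness theorem of Haar (1917)[2] and the criterion of Kolmogorov (1948)[3]. The use of differentiability at an extremal point in case (ii) goes back to Collatz (1956)[1]. The representation (\ref{affine}) and the symmetry (\ref{sym}) are what make these ideas applicable to PRD.

\head{What is not settled}

\medskip
Lemma 2.1 shows that (A3) is a strong assumption, which must be checked for the distribution at hand. The functional in Proposition 4.1 is built for the purpose, and we do not claim that it preserves stochastic order among all laws. We have not determined whether differentiability can be dropped from Corollary 4.1 when $p\ge3$.

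\head{Summary}

\medskip
The uniqueness theorem of Z19 follows from one substitution, because its hypotheses are inconsistent. With (SM) replaced by (M), its conclusion is true for $p=2$, false in general for $p\ge3$, and true in all dimensions under differentiability.

\end{document}
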